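\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}

\title{The typical shape of the one-dimensional\\ phylogenetic likelihood function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Viewed as a function of a single branch length, a phylogenetic likelihood can have arbitrarily many local maxima. Dinh and Matsen, who discovered this, asked how often it happens and whether it becomes more common as trees and alignments grow. We address these questions for random alignments, under time-reversible models with positive substitution rates and finitely many rate classes. Suppose that the sites are generated by the model and the remaining parameters are held at their true values. We prove that the expected number of stationary points is then bounded by a constant of the model, whatever the tree, the branch lengths and the number of sites $S$. For i.i.d.\ sites from an arbitrary distribution, it is at most polylogarithmic in $S$. Under the Kimura 2-parameter model with $\kappa=3$, the largest expectation for i.i.d.\ sites has order exactly $\log S$, while specially designed alignments have $S-1$ stationary points.

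We also study when there is just one stationary point. For the correctly specified Kimura 2-parameter model with a single rate class, the expected log-likelihood is unimodal on every edge of every tree. Multimodality has exponentially small probability, at a rate controlled by the length of the edge and its distance to the nearest leaves. In contrast, for some general time-reversible matrices, and for some Kimura models with several rate classes, correctly specified data are multimodal with probability tending to one. Finally, if substitutions are sufficiently rare on a binary tree with $n$ leaves, then with high probability $O(\log n)$ sites make all one-dimensional likelihoods unimodal on a given bounded interval. This holds throughout a box of short branch lengths, even if the substitution model is wrong.
\end{abstract}

\section{Introduction}

Maximum likelihood software fits the branch lengths of a phylogeny by cycling through the edges and solving a one-variable problem on each. The solver is local, typically Newton's or Brent's method, so its answer can be trusted only if the function has a simple shape. For the simplest substitution models it does: under binary, Jukes--Cantor and Felsenstein 1981 models there is at most one stationary point, whatever the data \cite{FT,DM}. Dinh and Matsen \cite{DM} showed that this guarantee collapses one step higher in the hierarchy of models. Under the Kimura 2-parameter model \cite{Kimura} with transition/transversion ratio $\kappa=3$, a suitable tree and alignment produce, up to translation and rescaling, any polynomial in $e^{-\gamma t}$.

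Their alignments are carefully engineered, and they closed by asking how often multimodality is actually encountered. The likelihood of $S$ sites is a polynomial whose degree grows with $S$, and polynomials of high degree tend to oscillate. They therefore raised the hypothesis that multimodality becomes more likely with more sites and larger trees, while cautioning that hidden structure might prevent it.

Little is known about this. The examples of multiple maxima in \cite{Steel,Chor} concern the full likelihood surface for particular alignments. The evidence that simulated data behave well is numerical \cite{RS,lcfit}. The closest rigorous work is by Clancy, Lyu and Roch \cite{CLR1,CLR2}, who prove strong concavity of the full log-likelihood near the truth when branches are short. They treat the two-state symmetric model, for which the one-dimensional question does not arise. Classical asymptotic theory shows that the global maximum is near the true value, but it does not exclude other stationary points and is not uniform in the tree.

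In this work we study the number $N$ of stationary points on the half-line $(0,\infty)$ for random alignments. We allow any time-reversible model with positive rates and finitely many rate classes. By \emph{model data} we mean sites generated by the model, analyzed with all other parameters at their true values.

Our most general result (Theorem~\ref{thm:count}) is that, for model data, $N$ does not grow at all. Its tail probabilities, and hence all its moments, have bounds that do not involve the tree, the branch lengths or $S$. For i.i.d.\ sites from any other source, $\E N$ grows at most like a power of $\log S$. For the model used by Dinh and Matsen, the largest possible orders of growth are as follows (Theorems~\ref{thm:count} and~\ref{thm:sharp}).
\begin{center}
\begin{tabular}{ccc}
arbitrary alignments & i.i.d.\ sites & model data\\ \hline
$N\asymp S$ & $\E N\asymp\log S$ & $\E N\asymp 1$
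\end{tabular}
\end{center}
The proof shows that many stationary points require an almost exact cancellation between sites. A residue computation shows that such a cancellation must involve many linearly independent sites, and a Littlewood--Offord argument shows that random sampling then destroys it.

It remains to ask whether the typical value of $N$ is one. For model data under the Kimura 2-parameter model, we prove that it is, for every $\kappa$ and on every tree, once there are enough sites (Theorem~\ref{thm:k2p}). Thus the hypothesis fails for the very model that suggested it. However, multimodality can be typical for richer models. It has probability tending to one for some Kimura models with rate classes, already on two taxa (Theorem~\ref{thm:rates}). The same happens on a large tree for some general time-reversible (GTR) matrices arbitrarily close to a Felsenstein 1981 matrix (Theorem~\ref{thm:gtr}). On the other hand, for every model in our class, rare substitutions and short branches on a binary tree restore unimodality on bounded intervals (Theorem~\ref{thm:short}). That result needs neither the correct model nor the correct branch lengths.

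\section{Background and Definitions}

\subsection{Evolutionary models}

An \emph{evolutionary model} on a finite state set $\Omega$, $|\Omega|\ge2$, is a finite list of classes. Class $r$ has weight $w_r>0$, rate matrix $Q_r$, stationary distribution $\pi_r$ and transition matrices $P^r(t)=e^{tQ_r}$. A site picks class $r$ with probability $w_r$ and then evolves along the tree as a stationary Markov chain. Branch lengths are positive and finite. The following is assumed throughout.

\begin{Assumption}\label{as}
Each $Q_r$ is reversible with respect to $\pi_r$ and has positive off-diagonal entries.
\end{Assumption}

This covers GTR and amino acid matrices with positive rates, with or without discrete gamma rates. Let $-\lambda_1>\dots>-\lambda_d$ be the distinct non-zero eigenvalues of the matrices $Q_r$. The \emph{spectral rank} $\rho\le d$ is the dimension of their span over $\mathbb Q$. The polynomial setting of \cite[Assumption 2.1]{DM} is the case $\rho=1$.

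The letters $C,c$ denote positive constants that may change from line to line. They depend only on the model and on parameters explicitly fixed in the statement being proved. They never depend on the tree or on $S$.

\subsection{One-dimensional likelihood functions}

Fix a tree, an edge $e$, and the lengths of the other edges. When $e$ has length $t$, a pattern $\psi$ at the leaves has probability
\[
p_t(\psi)=\sum_{r,j,j'}b_{rjj'}(\psi)P^r_{jj'}(t),\qquad b_{rjj'}(\psi)\ge0 .
\]
Hence $p_t(\psi)/p_\infty(\psi)$ is a convex combination of the functions $P^r_{jj'}(t)/\pi_r(j')$. Each of these is positive for $t>0$ and tends to $1$ at infinity. At $t=0$ it has a positive value or a positive derivative. For $a\in\mathbb R^d$, write
\[
L_a(t)=1+\sum_{k=1}^d a_ke^{-\lambda_kt},\qquad |a|=\sum_k|a_k| .
\]
It follows that, for some $M\ge2$ depending only on the model, $p_t(\psi)/p_\infty(\psi)=L_{a(\psi)}(t)$ with $a(\psi)$ in the compact convex set
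\[
\cA=\bigl\{a:\ |a|\le M,\ \ L_a(t)\ge \min(t,1)/M\ \text{ for all }t>0\bigr\}.
\]
Note that $\cA$ contains the ball $|a|\le1/2$.

An alignment of $S$ sites gives vectors $a^1,\dots,a^S\in\cA$. Put $L_i=L_{a^i}$ and
\[
\ell(t)=\sum_{i=1}^S\log L_i(t),\qquad B=\sum_i a^i,\qquad V=\sum_i|a^i|^2 .
\]
Up to an additive constant, $\ell$ is the one-dimensional log-likelihood. Let $N$ be the number of zeros of $\ell'$ in $(0,\infty)$. The function $\ell$ is constant only when $V=0$, as one sees from the fastest decaying term of $\prod_i L_i$. In that case we set $N=0$.

We will often use the identity
\begin{equation}\label{eq:id}
\ell'(t)=-\sum_k\lambda_kB_ke^{-\lambda_kt}-\sum_i\frac{L_i'(t)\,(L_i(t)-1)}{L_i(t)} .
\end{equation}
Let $I\subset(0,\infty)$ be a compact interval of positive length, and let $\|\cdot\|_I$ be the supremum norm on $I$. The functions $L_a$, $a\in\cA$, are uniformly bounded away from zero on a complex neighborhood of $I$, and the exponentials are linearly independent on $I$. Therefore, with $C$ depending on $I$,
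\begin{equation}\label{eq:size}
|\ell'|\le C(|B|+V)\ \text{ on that neighborhood},\qquad |B|\le C(\|\ell'\|_I+V).
\end{equation}
Near $t=0$ we use the following instead.

\begin{Lemma}\label{lem:semi}
There is $c_0\in(0,1/2]$ such that $\max(L_a(t),L_a'(t))\ge c_0$ for all $a\in\cA$ and $t\ge0$. Moreover, for $t>0$,
\begin{equation}\label{eq:semi}
(\log L_a)''\le L_a''+C|a|^2-\tfrac12\,(L_a'/L_a)^2 .
\end{equation}
\end{Lemma}

\begin{proof}
The maximum is at least $1/M$ for $t\ge1$, and it is continuous and positive on $\cA\times[0,1]$. This proves the first claim. Now $(\log L)''=L''/L-(L'/L)^2$. If $L(t)\ge c_0$, then $L''/L=L''+O(|a|^2)$. Otherwise $L'(t)\ge c_0$ and $|a|\ge1/2$, so $L''/L\le CL'/L\le \frac12C^2+\frac12(L'/L)^2$. Both cases give \eqref{eq:semi}.
\end{proof}

\subsection{Random alignments}

We say that the sites are \emph{i.i.d.} if they are drawn independently from some distribution on patterns, which need not be related to the model. They are \emph{model data} if this distribution is $p_s$ for some true length $s>0$. We write
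\[
m(t)=\E\log L_1(t),\qquad \sigma^2=\sum_\psi p_\infty(\psi)|a(\psi)|^2,\qquad \sigma_k^2=\sum_\psi p_\infty(\psi)a_k(\psi)^2 .
\]
The number $\sigma^2$ measures how well the edge can be seen from the leaves. It can be arbitrarily small. For model data, $\E|a^1|^2\le(1+M)\sigma^2$, and $m(s)-m(t)$ is the Kullback--Leibler divergence of $p_s$ from $p_t$.

We use Bernstein's inequality in the following form. If $Z_1,\dots,Z_S$ are i.i.d., $|Z_1|\le C_0$ and $S\,\E Z_1^2\le C_0u$, then
\begin{equation}\label{eq:bern}
\PP\Bigl(\Bigl|\sum_iZ_i-S\,\E Z_1\Bigr|>\varepsilon u\Bigr)\le2e^{-c\varepsilon^2u},\qquad 0<\varepsilon\le1,
\end{equation}
where $c$ depends only on $C_0$.

\section{Uniqueness of the stationary point for random data}

\subsection{The Kimura 2-parameter model}

Consider a single class with transition rate $\alpha$ and transversion rate $\beta$, so that $\kappa=\alpha/\beta$. We assume $\alpha\neq\beta$, since the Jukes--Cantor case is covered by \cite{FT,DM}. Then $\{\lambda_1,\lambda_2\}=\{4\beta,\,2(\alpha+\beta)\}$.

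\begin{Theorem}\label{thm:k2p}
Consider model data under the Kimura 2-parameter model, on any edge $e$ of any tree.
\begin{enumerate}
\item We have $m'(t)>0$ for $t<s$ and $m'(t)<0$ for $t>s$.
\item Fix $\eta\in(0,1)$ and suppose $s\in[\eta,1/\eta]$. Let $D$ be the length of the shortest leaf-to-leaf path through $e$. With probability at least
\[
1-C\exp\bigl(-cSe^{-2\lambda_2D}\bigr),
\]
the function $\ell$ has exactly one stationary point in $(0,\infty)$, which is its global maximum.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Step 1: removing the tree.} Identify the nucleotides with the group $\mathbb Z_2^2$, so that the model is translation invariant. Write a pattern as $(X,Y)$, according to the two sides of $e$. Let $f$ be the posterior distribution of the state at one end of $e$ given $X$, and $f'$ that of the state at the other end given $Y$. Let $Y+g$ be obtained by adding $g$ to every entry of $Y$. Then
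\[
p_t(X,Y+g)=4\,\PP(X)\PP(Y)\,(\nu P(t))(g),\qquad \nu=f*f' .
\]
So the patterns fall into quadruples whose total probabilities do not depend on $t$. Within a quadruple the conditional distribution is $\nu P(t)$, for some probability vector $\nu$. With $x=e^{-4\beta t}$ and $y=e^{-2(\alpha+\beta)t}$, it has the form
\begin{equation}\label{eq:quad}
\tfrac14\bigl(1+ux+v_+y,\ \ 1+ux-v_+y,\ \ 1-ux+v_-y,\ \ 1-ux-v_-y\bigr),\qquad |u|\le1 .
\end{equation}

\emph{Step 2: three monotone coins.} To sample from \eqref{eq:quad}, first choose between the first and last pair, and then choose within the pair. The three coins involved have probabilities $(1\pm b_j)/2$, where
\[
b_0=ux,\qquad b_+=\frac{v_+y}{1+ux},\qquad b_-=\frac{v_-y}{1-ux}.
\]
Conditionally on the quadruple, the expectation of $(\log L_1)'(t)$ is therefore
\[
\sum_{j\in\{0,+,-\}}\omega_j\,\frac{(b_j(s)-b_j(t))\,b_j'(t)}{1-b_j(t)^2},\qquad \omega_0=1,\quad\omega_\pm=\frac{1\pm b_0(s)}2 .
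\]
Each $b_j$ is identically zero or has constant sign. Since $z/(1+z)\le1/2$ for $-1<z\le1$,
\[
(\log|b_\pm|)'=-2(\alpha+\beta)+4\beta\,\frac{\pm ux}{1\pm ux}\le-2\alpha .
\]
Thus each $|b_j|$ decreases at logarithmic rate at least $\gamma=\min(2\alpha,4\beta)$. For $s,t\le T$, this gives
\[
(s-t)(b_j(s)-b_j(t))\,b_j'(t)\ge\gamma^2b_j(T)^2(s-t)^2 .
\]
For $s\ge\eta$ the weights $\omega_j$ are bounded below, and $\sum_jb_j(T)^2\ge c(u^2+v_+^2+v_-^2)$. Averaging over quadruples, we obtain $c_1=c_1(\eta,T)>0$ such that
\begin{equation}\label{eq:pop}
(s-t)\,m'(t)\ge c_1\sigma^2(s-t)^2\qquad(0<t\le T,\ \ \eta\le s\le T).
\end{equation}

Let $\chi$ be a $\pm1$-valued eigenvector for $-\lambda_k$. Let $h(\psi)$ be the product of its values at the two ends of the shortest path through $e$. Then $\sum_\psi p_th=e^{-\lambda_k(D-s+t)}$. Comparing coefficients gives $\sum_\psi p_\infty a_kh=e^{-\lambda_k(D-s)}$, so
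\begin{equation}\label{eq:signal}
\sigma^2\ge\sigma_k^2\ge e^{-2\lambda_kD}.
\end{equation}
In particular $\sigma>0$. As $\eta$ and $T$ are arbitrary, \eqref{eq:pop} proves part 1.

\emph{Step 3: the two ends of the half-line.} By \eqref{eq:quad}, $\E a^1_k=\sigma_k^2e^{-\lambda_ks}$. By \eqref{eq:bern} and \eqref{eq:signal}, outside an event of the permitted probability,
\[
cS\sigma_k^2\le B_k\le CS\sigma_k^2,\qquad \sum_i(a^i_k)^2\le CS\sigma_k^2\qquad(k=1,2).
\]
Assume these bounds. For $t\ge1$, the last sum in \eqref{eq:id} has absolute value at most $CS\sum_k\sigma_k^2e^{-2\lambda_kt}$. Hence $\ell'<0$ on $[T,\infty)$ for a constant $T\ge2/\eta$. Fix this $T$ and the corresponding $c_1$. By \eqref{eq:semi}, $\ell''\le C_1S\sigma^2$ on $(0,\infty)$. Fix $t_0\in(0,\eta/2]$ with $C_1t_0<c_1\eta/4$.

\emph{Step 4: the middle.} On $[t_0,T]$, the first three derivatives of $\ell$ are $O(S\sigma^2)$, by \eqref{eq:size} and Cauchy's estimates. The same holds for $Sm$, by taking expectations in \eqref{eq:id}. For fixed $\varepsilon>0$, apply \eqref{eq:bern} at the points of a sufficiently fine grid, whose size is a constant. Outside a further event of the permitted probability,
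\[
|\ell'-Sm'|+|\ell''-Sm''|\le\varepsilon S\sigma^2\quad\text{on }[t_0,T].
\]
By \eqref{eq:pop}, $m''(s)\le-c_1\sigma^2$. So $m''\le-c_1\sigma^2/2$ on $[s-\zeta,s+\zeta]$ for a constant $\zeta\in(0,\eta/2)$. Elsewhere in $[t_0,T]$ we have $|m'|\ge c_1\zeta\sigma^2$. For small $\varepsilon$, it follows that $\ell'$ is positive on $[t_0,s-\zeta]$, strictly decreasing on $[s-\zeta,s+\zeta]$, and negative on $[s+\zeta,T]$. Also $\ell'(t_0)\ge c_1\eta S\sigma^2/4$, so the choice of $t_0$ gives $\ell'>0$ on $(0,t_0]$.
\end{proof}

\subsection{General models on trees with short branches}

During an actual optimization the other branch lengths are not at their true values, and they depend on the data. The next result allows for this.

Call a random site \emph{$p$-conserved} if it is the restriction to the leaves of a random labeling of all vertices with the following property: for every set $F$ of edges, the probability that the label changes across every edge of $F$ is at most $p^{|F|}$. Any Markov process that changes state with probability at most $p$ on each edge, from each state, gives $p$-conserved sites. So does any mixture of such processes.

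\begin{Theorem}\label{thm:short}
Fix a model satisfying Assumption~\ref{as} and numbers $K\ge1$, $T>0$. There are $p,\delta_0,c>0$ such that, for $S$ independent $p$-conserved sites on any binary tree with $n$ leaves, the following holds with probability at least $1-2ne^{-cS}$.

For every edge $e$, every $\delta\le\delta_0$ and every choice of the other branch lengths in $[\delta^K,\delta]$, the function $\ell$ has at most one stationary point in $(0,T]$. If there is one, it maximizes $\ell$ on $(0,T]$.
\end{Theorem}

\begin{proof}
We begin with a Peierls argument. Fix $e$ and a site, with labeling $\omega$ of all vertices. Let $u$ be an internal endpoint of $e$. Consider connected sets $U$ of internal vertices that contain $u$ and lie on its side of $e$. There are at most $4^q$ such sets of size $q$. Apart from $e$, each meets $2q$ edges, of which $q+1$ lead out of $U$.

Call the site \emph{good} if $\omega$ does not change across $e$ and, for every such $U$ at either endpoint, it changes across at most $(q+1)/(2K+2)$ of these $2q$ edges. This notion does not involve the branch lengths. The probability of a bad site is at most
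\[
p+2\sum_{q\ge1}16^qp^{(q+1)/(2K+2)},
\]
which tends to zero with $p$.

Take a good site and a class $r$. Let $F(j)$ be the probability of the leaf states on the side of $u$, given state $j$ at $u$. It is a sum, over labelings $\omega'$ of that side, of products of transition probabilities. If $\omega'_u\ne\omega_u$, let $U$ be the component of $u$ in the set where $\omega'\neq\omega$. Form $\omega''$ from $\omega'$ by restoring $\omega$ on $U$. Suppose that $\omega$ changes across $k$ of the $2q$ edges meeting $U$. On these edges $\omega''$ has $k$ changes, whereas $\omega'$ has at least $q+1-k$. The ratio of the weight of $\omega'$ to that of $\omega''$ is thus at most
\[
C^q\delta^{\,q+1-k-Kk}\le C^q\delta^{(q+1)/2}.
\]
We can recover $\omega'$ from $\omega''$, the set $U$ and the labels of $\omega'$ on $U$. Hence, for small $\delta_0$,
\[
\sum_{j\ne\omega_u}F(j)\le F(\omega_u)\sum_{q\ge1}(4|\Omega|C)^q\delta^{(q+1)/2}\le C\delta F(\omega_u).
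\]
If $u$ is a leaf, the left side is zero.

Consequently, for a good site $i$, the convex combination defining $L_i$ puts weight at least $1-C\delta$ on the diagonal functions $P^r_{jj}/\pi_r(j)$. By reversibility these are non-constant and have non-negative spectral coefficients, so their derivatives are at most $-c$ on $[0,T]$. Decreasing $\delta_0$, we get $L_i'/L_i\le-c_2$ on $(0,T]$, with $c_2>0$ independent of $p$.

Suppose that at most $\varepsilon S$ sites are bad, where $\varepsilon\le 1/2$. At a stationary point $t\le T$, the values $L_i'/L_i$ of the bad sites must sum to at least $c_2S/2$. By the Cauchy--Schwarz inequality and \eqref{eq:semi},
\[
\ell''(t)\le CS-\frac{c_2^2S}{8\varepsilon}.
\]
Fix $\varepsilon$ so that this is negative. Then every stationary point in $(0,T]$ is a strict local maximum, which gives the conclusion for $e$. Finally, choose $p$ so that a site is bad with probability at most $\varepsilon/2$. Hoeffding's inequality and a union bound over the edges finish the proof.
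\end{proof}

\section{Non-uniqueness of stationary points for model data}

We now show that Theorem~\ref{thm:k2p} is not a general consequence of correct specification. A non-constant $m$ is analytic, so its local maxima are strict. If $m$ has $k$ of them, the law of large numbers at finitely many points shows that $\ell$ has at least $k$ local maxima with probability tending to one as $S\to\infty$. It therefore suffices to study $m$.

\begin{Theorem}\label{thm:rates}
For every $k\ge2$, there is a Kimura 2-parameter model with $k$ rate classes and a length $s$ such that, for model data on two taxa, $m$ has at least $k$ local maxima.
\end{Theorem}

\begin{proof}
Let $Q$ have $\alpha=R$ and $\beta=1$, and put $Q_r=R^{-2r}Q$. We let $R\to\infty$. In class $r$, transitions occur on the time scale $R^{2r-1}$ and transversions on the scale $R^{2r}$. Write $\bar w_r=w_1+\dots+w_r$, and choose weights with $w_1=1/2$ and $\bar w_{k-1}<2/3$. Let $s=R^{3/2}$.

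At time $s$, the probabilities of identity, transition and transversion tend to $(3/4,1/4,0)$. The transversion probability increases with $t$, so its contribution to $m(t)$ tends to zero uniformly for $t\ge s$. Up to a constant and a vanishing error, the values of $m$ used below are therefore given by
\[
F(z)=\tfrac34\log z'+\tfrac14\log z'',
\]
where $z=(z',z'')$ is the limit of the probabilities of identity and transition at time $t$.

At $t=R^{2r+1/2}$ this limit is $z_r=(1-3\bar w_r/4,\ \bar w_r/4)$. For $r<k$ and $t=\theta R^{2r+1}$, it is
\[
z_r+\tfrac12w_{r+1}(1-e^{-2\theta})\,(-1,1).
\]
Since $\bar w_r<2/3$, the function $F$ initially increases along this segment. The far end of the segment is $z_{r+1}+\frac14w_{r+1}(1,1)$, where $F>F(z_{r+1})$. So for some $\theta\in(0,\infty)$ the value of $F$ exceeds both $F(z_r)$ and $F(z_{r+1})$. For large $R$, it follows that $m$ has a local maximum in each of the disjoint intervals $(R^{2r+1/2},R^{2r+5/2})$, $1\le r<k$. It also has its global maximum at $s$.
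\end{proof}

The next example has no rate variation. Instead it uses a large subtree which reveals whether an ancestor carried one rare nucleotide, and almost nothing else. That rare states can remain detectable in this way is an idea of Mossel \cite{Mossel}.

\begin{Theorem}\label{thm:gtr}
There are a binary tree with branch lengths, an edge, and a Felsenstein 1981 matrix $Q_0$ with the following property. Arbitrarily close to $Q_0$ there is a four-state GTR matrix with positive rates for which, under model data with a single class, $m$ has at least two local maxima in $(0,\infty)$.
\end{Theorem}

\begin{proof}
Let $\pi=(\epsilon,\frac14,\frac14,\frac12-\epsilon)$ with $\epsilon=10^{-7}$, the rare state being $A$. Let $H$ be the three-dimensional space of mean-zero functions in $L^2(\pi)$, and let $h=\mathbf 1_A-\epsilon\in H$. Let $Q_0$ act as $-\mathrm{Id}$ on $H$ and annihilate constants. Under $Q_0$, an edge of length $t$ copies the state with probability $\theta=e^{-t}$ and otherwise resamples it from $\pi$.

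For a rooted tree with leaf pattern $X$, define
\[
f_X(j)=\frac{\PP(X\mid \text{root state }j)}{\PP(X)}-1\in H,\qquad \Gamma=\E[f_X\otimes f_X].
\]
Join the roots of two trees, with operators $\Gamma$ and $\Gamma'$, by the edge $e$. The site likelihood is then $1+\langle f_X,P(t)f_Y\rangle$. Suppose the rate matrix has orthonormal eigenvectors $\phi_k\in H$ with eigenvalues $-\lambda_k$. Expanding the logarithm gives, for $t\ge1$,
\begin{equation}\label{eq:tail}
m(t)=\sum_{k=1}^3\langle\Gamma\phi_k,P(s)\Gamma'\phi_k\rangle\, e^{-\lambda_kt}+O(e^{-2\lambda_1t}),
\end{equation}
uniformly over $\pi$-reversible matrices near $Q_0$. We construct the two trees under $Q_0$.

\emph{Step 1: a tree for which $\Gamma h$ is not parallel to $h$.} Take a root joined to two leaves by edges with $\theta=1/2$. In general,
\[
(\Gamma h)(j)=\epsilon\sum_X\frac{\PP(X\mid j)\PP(X\mid A)}{\PP(X)}-\epsilon .
\]
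For $j\ne A$, put $n_x=\pi_x+\mathbf 1_{x\in\{j,A\}}$. The sum equals
\[
\frac14\sum_{x,y}\frac{n_xn_y}{3+\mathbf 1_{x=y}/\pi_x}
=\frac34-\frac1{12}\sum_x\frac{n_x^2}{3\pi_x+1}
=\text{const}-\frac{2\pi_j+1}{12(3\pi_j+1)} .
\]
This differs for $\pi_j=\frac14$ and $\pi_j=\frac12-\epsilon$, whereas $h$ is constant off $A$.

\emph{Step 2: a tree for which $\Gamma'$ is close to a positive multiple of $h\otimes h$.} Take the complete $b$-ary tree of depth $n$, with $b=1000$ and $\theta=1/100$. Let $\nu_j$ be the law of the leaves given root state $j$, and let $\bar\nu=\sum_j\pi_j\nu_j$. For $i,j\ne A$, set $\Delta_n=\sum(\sqrt{\nu_i}-\sqrt{\nu_j})^2$. Since $\bar\nu\ge(\sqrt{\nu_i}+\sqrt{\nu_j})^2/8$,
\[
\E(f_X(i)-f_X(j))^2=\sum\frac{(\nu_i-\nu_j)^2}{\bar\nu}\le8\Delta_n .
\]
Adding an edge above the root replaces $\nu_j$ by $\theta\nu_j+(1-\theta)\bar\nu$. The squared Hellinger distance is then at most $8\theta^2\Delta_n/(4(1-\theta))\le4\theta^2\Delta_n$. This quantity is subadditive under products, so $\Delta_{n+1}\le4b\theta^2\Delta_n=0.4\,\Delta_n$. Thus the component of $f_X$ orthogonal to $h$ tends to zero in mean square.

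Let $E_0$ be the event that a leaf has state $A$. Let $E_{n+1}$ be the event that $E_n$ holds in at least two of the $b$ subtrees of the root. We claim that $\nu_A(E_n)\ge1/2$ and that $\nu_j(E_n)\le\epsilon$ for $j\neq A$. This is clear for $n=0$. Inductively, given root state $A$, the subtrees satisfy $E_n$ independently with probability at least $1/200$, and $\PP(\mathrm{Bin}(1000,1/200)\ge2)>1/2$. Given another root state, each does so with probability at most $2\epsilon$, and $\binom b2(2\epsilon)^2\le\epsilon$. This proves the claim. Hence
\[
\E\langle f_X,h\rangle^2=\epsilon^2\sum\frac{(\nu_A-\bar\nu)^2}{\bar\nu}\ge\epsilon^2(\tfrac12-2\epsilon)^2 .
\]
The functions $f_X$ are uniformly bounded. So along a subsequence of depths, $\Gamma'$ converges to a positive multiple of $h\otimes h$.

\emph{Step 3: perturbing the matrix.} By Step 1, the quadratic form $\langle\phi,\Gamma h\rangle\langle\phi,h\rangle$ on $H$ has one positive, one zero and one negative eigenvalue. Let $\phi_2$ be a unit eigenvector for the negative one. Let $\phi_1\perp\phi_2$ be a unit vector close to, but not on, the null line. Complete these to an orthonormal basis with $\phi_3$. By Step 2, for a suitable depth the numbers $\gamma_k=\langle\Gamma\phi_k,\Gamma'\phi_k\rangle$ satisfy
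\[
\gamma_1>0,\qquad\gamma_1+\gamma_2<0 .
\]
By continuity, these inequalities survive when multifurcations are resolved by sufficiently short edges. Fix the resulting binary tree, let $s=1$, and put
\[
Q_\zeta=Q_0-\zeta^2\,\phi_2\otimes\phi_2-\zeta\,\phi_3\otimes\phi_3 .
\]
For small $\zeta>0$ this is a reversible rate matrix with positive rates. We use it on every edge. The operators of the two subtrees depend continuously on $\zeta$. So as $\zeta\to0$, formula \eqref{eq:tail} gives $e^{t+1}m(t)\to\gamma_1+\gamma_2<0$ at $t=\zeta^{-3/2}$, and $e^{t+1}m(t)\to\gamma_1>0$ at $t=\zeta^{-3}$. Since $m(\infty)=0$, there is a local maximum beyond $\zeta^{-3/2}$, in addition to the one at $s$.
\end{proof}

\section{Complexity of the likelihood for random data}

Theorem~\ref{thm:rates} shows that no bound on $N$ can hold for all models at once. For a fixed model, however, there is a bound that holds on all trees.

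\begin{Theorem}\label{thm:count}
Fix a model satisfying Assumption~\ref{as}, with spectral rank $\rho$. There is a constant $C$ such that the following hold for every tree, every edge, all branch lengths, all $S\ge1$ and all $k\ge1$.
\begin{enumerate}
\item For i.i.d.\ sites, with $v=S\,\E|a^1|^2\le M^2S$,
\[
\PP\bigl(N>C(k+\log(2+v))^\rho\bigr)\le Ce^{-k}.
\]
In particular, $\E N\le C(\log 2S)^\rho$.
\item For model data,
\[
\PP(N>Ck^\rho)\le Ce^{-k}.
\]
In particular, $\E N\le C$.
\end{enumerate}
\end{Theorem}

Concentration alone cannot prove this. Even for very large $S$, an edge deep in a large tree may have $S\sigma^2$ of order one or less, and then $\ell$ need not resemble its mean.

\subsection{Cancellation between sites}

The proof rests on three lemmas, proven in the Appendix. The first says that a likelihood with many stationary points is extremely flat, relative to the sizes of the individual sites.

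\begin{Lemma}\label{lem:flat}
Fix a compact interval $I\subset(0,\infty)$ of positive length. Let $a^1,\dots,a^S\in\cA$ and $K\ge1$. If $\|\ell'\|_I\ge e^{-K}V$, then $N\le CK^\rho$.
\end{Lemma}

The second says that such flatness requires many independent directions. Write $\|\cdot\|=\|\cdot\|_{[1,2]}$, and regard $\xi_i=L_i'/L_i$ as an element of the real space $C[1,2]$.

\begin{Lemma}\label{lem:rank}
There is a constant $C_2$ with the following property. Let $J\ge1$ be an integer and $\delta=e^{-C_2J}$. Suppose that $a^1,\dots,a^S\in\cA$, $|a^1|\ge1/2$ and $V\le e^J$. If $\xi_2,\dots,\xi_S$ all lie within $\delta$ of a linear subspace of dimension at most $J$, then $\|\ell'\|>\delta$.
\end{Lemma}

The third says that cancellation in many directions is unlikely. It is an approximate version, for i.i.d.\ vectors, of Odlyzko's bound for random sign vectors \cite{Odlyzko}.

\begin{Lemma}\label{lem:anti}
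Let $Z_1,\dots,Z_n$ be i.i.d.\ vectors taking finitely many values in a real normed space. Let $y$ be a fixed vector, $\delta>0$, and $j\ge1$ an integer. With probability at least $1-2^{1-j}$, either $\|y+\sum_iZ_i\|>\delta/2$, or all the $Z_i$ lie within $\delta$ of some linear subspace of dimension at most $26j$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count}, part 1]
Lemma~\ref{lem:rank} needs one large site. We obtain it by moving the origin of time to the left. For $T\ge0$, let $a[T]=(a_je^{\lambda_jT})_{j\le d}$, and set
\[
T_i=\inf\{T\ge0:|a^i[T]|\ge1/2\},\qquad T_*=\min_iT_i .
\]
If $T_*=\infty$, then $N=0$. Otherwise, for $0\le T\le T_*$ all the vectors $a^i[T]$ belong to $\cA$, because either $T=0$ or they all have norm at most $1/2$. Let $\ell_T$ and $V_T$ be formed from these vectors. As $\ell_T(t+T)=\ell(t)$, it suffices to bound the number of stationary points of $\ell_T$ for one such $T$.

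Break ties among the $T_i$ by independent uniform labels. Condition on the minimizing index, its vector and its label, and renumber so that this index is $1$. The remaining vectors are conditionally i.i.d. Write $\PP'$ and $\E'$ for conditional probability and expectation, and put
\[
v(T)=\E'\sum_{i\ge2}|a^i[T]|^2,\qquad \Lambda=e^{2k}(2+v).
\]
Since $\E v(0)\le v$, we may assume $v(0)\le\Lambda$, at a cost of $e^{-2k}$ in probability. If $v(T_*)\le\Lambda$, choose $T=T_*$. Otherwise choose $T<T_*$ with $v(T)=\Lambda$. In either case, $V_T\le M^2+\Lambda^2\le(M\Lambda)^2$ except with conditional probability $1/\Lambda$.

\emph{Case 1: $T=T_*$.} Here $|a^1[T]|\ge1/2$. Take $j=\lceil2\log(M\Lambda)\rceil$, $J=26j$ and $\delta=e^{-C_2J}$. Lemmas~\ref{lem:rank} and~\ref{lem:anti} give $\|\ell_T'\|>\delta/2\ge\Lambda^{-C}$, except with further probability $2^{1-j}\le2e^{-k}$.

\emph{Case 2: $v(T)=\Lambda$.} We have $\int_1^2(L_a'/L_a)^2\,dt\ge c|a|^2$ on $\cA$. So there is $t\in[1,2]$ at which the summands $Z_i$ of $\ell_T'(t)$ satisfy $\sum_{i\ge2}\E'Z_i^2\ge c\Lambda$. Also $|Z_i|\le C$. If the conditional variance of $\ell_T'(t)$ is at least $c\Lambda/2$, the Berry--Esseen theorem gives
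\[
\PP'(|\ell_T'(t)|\le1)\le C\Lambda^{-1/2}\le Ce^{-k}.
\]
Otherwise $(S-1)(\E'Z_2)^2\ge c\Lambda/2$, so $(S-1)|\E'Z_2|\ge c\Lambda/(2C)$, and Chebyshev's inequality gives the same bound.

In both cases, $\|\ell_T'\|\ge\Lambda^{-C}V_T$ except with probability $Ce^{-k}$. Lemma~\ref{lem:flat} now gives $N\le C(\log\Lambda)^\rho$. Integrating the tail bound gives the bound on $\E N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}, part 2]
We may assume $\sigma>0$. The Kullback--Leibler divergence lies between the squared Hellinger distance and the $\chi^2$ divergence. With $L=L_{a(\psi)}$, this gives
\[
c\sum_\psi p_\infty\,(L(s)-L(t))^2\le m(s)-m(t)\le\sum_\psi p_\infty\frac{(L(s)-L(t))^2}{L(t)} .
\]
The functions $1,e^{-\lambda_1t},\dots,e^{-\lambda_dt}$ are linearly independent, so $\int_1^2(y-L_a(t))^2dt\ge c|a|^2$ for every real $y$. Hence there are a constant $c_3>0$ and a point $t_1\in[1,2]$ with $m(s)-m(t_1)\ge3c_3\sigma^2$.

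Let $s'$ be the point of $I=[t_0,1/t_0]$ nearest to $s$. The upper bound above shows that $m(s)-m(s')\le Ct_0\sigma^2$ if $s<t_0$, and that $m(s)-m(s')\le Ce^{-2\lambda_1/t_0}\sigma^2$ if $s>1/t_0$. Fix $t_0\le1/2$, depending only on the model, so that both are at most $c_3\sigma^2$. Then $m(s')-m(t_1)\ge2c_3\sigma^2$, whatever the value of $s$.

By \eqref{eq:bern}, except with probability $4e^{-c_4S\sigma^2}$ we have $\ell(s')-\ell(t_1)\ge c_3S\sigma^2$ and $V\le CS\sigma^2$. On this event $\|\ell'\|_I\ge cV$, so $N\le C$ by Lemma~\ref{lem:flat}. This proves the claim when $c_4S\sigma^2\ge k$. In the remaining case $v\le Ck$, and part 1 applies.
\end{proof}

\subsection{Sharpness for the Kimura 2-parameter model}

For $\kappa=3$ we have $\lambda_2=2\lambda_1$, so $\rho=1$. The likelihood is a polynomial of degree at most $2S$ in $x=e^{-\lambda_1t}$, and hence $N<2S$.

\begin{Theorem}\label{thm:sharp}
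Consider the Kimura 2-parameter model with $\kappa=3$. For every $S$, there are a tree, an edge and an alignment with $N=S-1$. For every large $S$, there are a tree, an edge and a distribution of i.i.d.\ sites with $\E N\ge c\log S$.
\end{Theorem}

\begin{proof}
We use the following result of Dinh and Matsen \cite[Theorem 5.1]{DM}. Any product of $n$ positive linear combinations of $1+x+2x^2$, $1+x-2x^2$ and $1-x$ is proportional to the one-dimensional likelihood of an $n$-site alignment on some tree.

Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$, and put
\[
g(x)=1+100^{-n}\,\mathrm{Ch}_n(2x-1).
\]
For complex $|x|\le10$ we have $|\mathrm{Ch}_n(2x-1)|\le43^n$, so $g$ has no zero there. Thus $g/g(0)$ is a product of $n$ real factors $1+a_1x+a_2x^2$, some possibly constant, each with $|a|\le0.21$. Such a factor is a combination of the three polynomials above, with the positive coefficients $(1+a_1\pm a_2)/4$ and $(1-a_1)/2$. So $g$ is proportional to the likelihood of an $n$-site alignment. It has $n-1$ stationary points in $(0,1)$, which proves the first claim.

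Now draw $S$ sites uniformly from the columns of this alignment. Then $m=n^{-1}\log g+\text{const}$. Its values at the $n-1$ stationary points alternate up and down by at least $100^{-n}/n$. These points have $t\ge c/n^2$, so $|\log L_i|\le Cn$ at each of them. By Chebyshev's inequality, if $S\ge C^n$ for a large constant $C$, the values of $\ell$ alternate in the same way with probability at least $1/2$. In that case $N\ge n-3$.
\end{proof}

\section{Conclusions and discussion}

The shapes that a one-dimensional likelihood can take are very different from the shapes it is likely to take. For a fixed model satisfying Assumption~\ref{as}, model data produce a bounded expected number of stationary points, however large the tree and the alignment. An arbitrary i.i.d.\ source, such as the bootstrap distribution of any alignment, produces at most polylogarithmically many. Whether multimodality disappears altogether depends on the model. It does for the Kimura 2-parameter model, but not for all GTR matrices or all mixtures of rates.

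Several limitations should be noted. We have not optimized the constants. The examples of Section 4 use extreme parameters, and in Theorem~\ref{thm:gtr} the second maximum is remote and shallow. Only Theorem~\ref{thm:short} allows the other branch lengths to be estimated from the same data. Assumption~\ref{as} excludes codon models with forbidden substitutions, and continuous rate distributions are not covered. Finally, we do not know whether Theorem~\ref{thm:k2p} extends to the Kimura 3-parameter or HKY models.

\begin{thebibliography}{99}
\bibitem{Chor} B.~Chor, M.~D. Hendy, B.~R. Holland and D.~Penny, Multiple maxima of likelihood in phylogenetic trees: an analytic approach, \emph{Mol. Biol. Evol.} 17 (2000), 1529--1541.
\bibitem{CLR1} D.~Clancy Jr., H.~Lyu and S.~Roch, Likelihood landscape of binary latent model on a tree, arXiv:2501.17622.
\bibitem{CLR2} D.~Clancy Jr., H.~Lyu and S.~Roch, Sample complexity of branch-length estimation by maximum likelihood, \emph{Proc. ICML} (2025), arXiv:2507.22038.
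\bibitem{lcfit} B.~C. Claywell, V.~C. Dinh, C.~O. McCoy and F.~A. Matsen IV, A surrogate function for one-dimensional phylogenetic likelihoods, arXiv:1706.00659.
\bibitem{DM} V.~Dinh and F.~A. Matsen IV, The shape of the one-dimensional phylogenetic likelihood function, \emph{Ann. Appl. Probab.} 27 (2017), arXiv:1507.03647.
\bibitem{FT} K.~Fukami and Y.~Tateno, On the maximum likelihood method for estimating molecular trees: uniqueness of the likelihood point, \emph{J. Mol. Evol.} 28 (1989), 460--464.
\bibitem{Kimura} M.~Kimura, A simple method for estimating evolutionary rates of base substitutions through comparative studies of nucleotide sequences, \emph{J. Mol. Evol.} 16 (1980), 111--120.
\bibitem{Levin} B.~Ya. Levin, \emph{Distribution of Zeros of Entire Functions}, American Mathematical Society, 1980.
\bibitem{Mossel} E.~Mossel, Reconstruction on trees: beating the second eigenvalue, \emph{Ann. Appl. Probab.} 11 (2001), 285--300.
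\bibitem{Odlyzko} A.~M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, \emph{J. Combin. Theory Ser. A} 47 (1988), 124--133.
\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{RS} J.~S. Rogers and D.~L. Swofford, Multiple local maxima for likelihoods of phylogenetic trees: a simulation study, \emph{Mol. Biol. Evol.} 16 (1999), 1079--1085.
\bibitem{Steel} M.~Steel, The maximum likelihood point for a phylogenetic tree is not unique, \emph{Syst. Biol.} 43 (1994), 560--564.
\end{thebibliography}

\section{Appendix}

We use two standard facts from complex analysis.

\begin{itemize}
\item[(F1)] Let $f$ be holomorphic with $|f|\le1$ on a bounded domain, which contains a segment $I$ of positive length and a compact set $E$. Then $\sup_E|f|\le\|f\|_I^{\,c}$, and $f$ has at most $C\log(1/\|f\|_I)$ zeros in $E$. The constants depend only on the three sets. These are consequences of the two-constants theorem and the Poisson--Jensen formula \cite[Chapter 4]{Ransford}.
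\item[(F2)] Let $f$ be entire with $f(z_0)=1$, and let $R>0$. There is $R'\in[R,2R]$ such that $\log|f|\ge-C\log\max_{|z-z_0|\le12R}|f|$ on the circle $|z-z_0|=R'$, with $C$ absolute. This follows from the minimum modulus theorem \cite[Chapter I, Theorem 11]{Levin}.
\end{itemize}

We also need a quantitative form of Laguerre's classical argument for counting zeros of exponential sums.

\begin{Lemma}\label{lem:dir}
Let $g(t)=\sum_{j\ge1}\gamma_je^{-\mu_jt}$ have real coefficients and converge absolutely for $t>0$, where $0<\mu_1<\mu_2<\cdots$. If $t>0$ and $g$ has $n$ distinct zeros in $[t,\infty)$, then
\[
|g(t)|\le\sum_{j>n}|\gamma_j|e^{-\mu_jt}.
\]
\end{Lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $z$ be the smallest of the $n$ zeros, and put $G(u)=e^{\mu_1u}g(u)$. By Rolle's theorem, the series
\[
G'(u)=-\sum_{j\ge2}(\mu_j-\mu_1)\gamma_je^{-(\mu_j-\mu_1)u}
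\]
has $n-1$ zeros in $[z,\infty)$. By induction, $|G'(u)|\le\sum_{j>n}(\mu_j-\mu_1)|\gamma_j|e^{-(\mu_j-\mu_1)u}$ for $t\le u\le z$. Integrate over $[t,z]$ and use $G(z)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We may assume $V>0$. Let $W=|B|+V$ and $h=\ell'/W$. By \eqref{eq:size}, $\|h\|_I\ge e^{-CK}$, and $h$ is bounded by a constant near any fixed compact subinterval of $(0,\infty)$. Let $I'\subset(0,\infty)$ be any fixed compact interval of positive length. By (F1),
\begin{equation}\label{eq:prop}
\|h\|_{I'}\ge e^{-CK},\qquad\text{and $h$ has at most $CK$ zeros in $I'$.}
\end{equation}
It remains to count the zeros in fixed neighborhoods of $\infty$ and $0$.

\emph{Zeros near infinity.} Choose $T_0>0$ with $Me^{-\lambda_1T_0}\le1/2$. Let $\mu_1<\mu_2<\cdots$ list the non-zero combinations of $\lambda_1,\dots,\lambda_d$ with non-negative integer coefficients. Expanding the logarithms writes $\ell(T_0+t)$ as a series in the $e^{-\mu_jt}$. The linear terms contribute at most $|B|$ to the sum of the absolute values of its coefficients, and the remaining terms at most $V$. Since $\mu e^{-\mu}\le1$,
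\[
h(T_0+1+t)=\sum_j\gamma_je^{-\mu_jt},\qquad\sum_j|\gamma_j|\le1 .
\]
Suppose that $h$ has $n$ zeros in $[T_0+3,\infty)$. Lemma~\ref{lem:dir} gives $|h|\le e^{-\mu_{n+1}}$ on $[T_0+2,T_0+3]$, so $\mu_{n+1}\le CK$ by \eqref{eq:prop}. The $\lambda_k$ generate a free abelian group of rank $\rho$. In a fixed basis of that group, every $\mu_j\le CK$ has coordinates of size $O(K)$. Hence $n\le CK^\rho$.

\emph{Zeros near the origin.} Let $M_1\ge1$ bound $|L_a'|$ and $|L_a''|$ on the unit disc for all $a\in\cA$. With $c_0$ from Lemma~\ref{lem:semi}, put $r_0=c_0/(2M_1)$ and $r_1=c_0r_0/(4M_1)$. Call site $i$ \emph{singular} if $L_i(0)<c_0r_0/2$.

A singular site has $|a^i|>1/2$, so there are at most $4V$ of them. It also has $L_i'(0)\ge c_0$, so $\operatorname{Re}L_i'\ge c_0/2$ on $|z|\le r_0$. Thus $L_i(-u_i)=0$ for some $u_i\in[0,r_0)$. The quotient $L_i(z)/(z+u_i)$ is the average of $L_i'$ over the segment from $-u_i$ to $z$. On that disc it therefore has real part at least $c_0/2$ and a bounded derivative, whence $L_i'/L_i=(z+u_i)^{-1}+O(1)$.

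Every other site has $|L_i|\ge c_0r_0/4$ on $|z|\le r_1$. Using \eqref{eq:id}, we conclude that
\[
h(z)=\frac1W\sum_{i\text{ singular}}\frac1{z+u_i}+H(z),
\]
where $H$ is holomorphic and $|H|\le C_3$ on $|z|\le r_1$. Let $k\ge1$ be an integer and $\Theta=C_3(2/r_1)^k$. On $(0,r_1/4]$, Cauchy's estimate gives
\[
\Bigl|\frac{h^{(k)}(t)}{k!}-(-1)^kF(t)\Bigr|\le\Theta,\qquad F(t)=\frac1W\sum_{i\text{ singular}}(t+u_i)^{-k-1}.
\]
As $F$ is non-increasing, there is $t_*\in[0,r_1/4]$ with $F>\Theta$ on $(0,t_*)$ and $F\le\Theta$ on $(t_*,r_1/4]$. On the first interval $h^{(k)}$ does not vanish, so $h$ has at most $k$ zeros there.

Suppose that $t_*\le r_1/8$ and that $h$ has $k$ zeros in the second interval. The remainder formula for Lagrange interpolation at these zeros gives
\[
|h|\le2\Theta(r_1/4)^k=2C_32^{-k}\quad\text{on }[r_1/8,r_1/4].
\]
This contradicts \eqref{eq:prop} if $k=\lceil CK\rceil$ with $C$ large. For that $k$, whatever the value of $t_*$, the function $h$ has at most $2k+1$ zeros in $(0,r_1/8]$.
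\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
For $a\ne0$, the entire function $L_a$ has a zero. Otherwise Hadamard's theorem would give $L_a(z)=e^{\alpha z+\beta}$, which is impossible for a non-constant function tending to $1$ at $+\infty$. By Hurwitz's theorem and compactness, there is $R\ge1$ such that every $L_a$ with $a\in\cA$ and $|a|\ge1/2$ has a zero in $|z-1|<R$.

Suppose that $\|\ell'\|\le\delta$. Then $|B|\le Ce^J$ by \eqref{eq:size}. We will replace $\ell'$ by a nearby meromorphic function built from few sites, whose residues are still non-negative. The constants below do not depend on $C_2$.

Put $\eta=\delta^{1/3}$. Call $i\ge2$ \emph{small} if $|a^i|<\eta$, and \emph{large} otherwise. There are at most $V/\eta^2$ large indices. For each, choose $y_i$ in the given subspace with $\|\xi_i-y_i\|\le\delta$. By Carath\'eodory's theorem for cones, there are weights $\omega_i\ge0$, at most $J+d+2$ of them non-zero, such that
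\[
\sum_{i\text{ large}}\omega_i\,(y_i,\,a^i,\,|a^i|^2,\,1)=\sum_{i\text{ large}}(y_i,\,a^i,\,|a^i|^2,\,1).
\]
Set $\omega_1=1$, and $\omega_i=0$ for small $i$. Define
\[
\Phi=\sum_i\omega_i\frac{L_i'}{L_i}+\sum_{i\text{ small}}\bigl(L_i'-L_i'(L_i-1)\bigr),\qquad \Pi=\prod_{i:\,\omega_i>0}L_i .
\]
On $[1,2]$, the term of a small index differs from $\xi_i$ by $O(|a^i|^3)$. Hence
\[
\|\Phi\|\le\delta+2\delta V/\eta^2+C\eta V\le C\eta e^J .
\]
Because the weights preserve the sum of the $a^i$, we can also write
\[
\Phi=-\sum_k\lambda_kB_ke^{-\lambda_kz}-\sum_i\omega_i\frac{L_i'(L_i-1)}{L_i}-\sum_{i\text{ small}}L_i'(L_i-1).
\]
The product $\Pi$ has at most $J+d+3$ factors, and $\sum_i\omega_i|a^i|^2\le V$. So the entire functions $\Pi$ and $\Phi\Pi$ are bounded by $e^{CJ}$ on $|z-1|\le12R$. By (F1), $|\Phi\Pi|\le\eta^ce^{CJ}$ on $|z-1|\le2R$. Since $\Pi(1)\ge e^{-CJ}$, (F2) gives a circle $|z-1|=R'$, with $R\le R'\le2R$, on which $|\Pi|\ge e^{-CJ}$. On that circle $|\Phi|\le\eta^ce^{CJ}$.

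All residues of $\Phi$ are non-negative. The circle encloses a zero of $L_1$, where the residue is at least $1$. Therefore
\[
1\le\frac1{2\pi}\Bigl|\oint_{|z-1|=R'}\Phi(z)\,dz\Bigr|\le e^{CJ-cC_2J/3}.
\]
This is false if $C_2$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
The claim is trivial for $n=0$, so let $n\ge1$. Suppose first that some affine subspace $U$ of dimension at most $j$ satisfies $\PP(\operatorname{dist}(Z_1,U)>\delta)\le4j/n$. The probability that at least $24j$ of the vectors are farther than $\delta$ from $U$ is at most $(e/6)^{24j}\le2^{-j}$. Outside this event, $U$ and the exceptional vectors span a linear subspace of dimension at most $26j$, and the second alternative holds.

Now suppose that there is no such $U$. Let $Z_1',\dots,Z_n'$ be an independent copy of the sample. Scan the indices in order, stopping once $j$ have been selected. Select $i$ if $Z_i'-Z_i$ is farther than $\delta$ from the span $E$ of the previously selected differences. The set $Z_i+E$ is an affine subspace of dimension less than $j$. So each scanned index is selected with conditional probability greater than $4j/n$. By Chernoff's bound, $j$ indices are selected except with probability $e^{-j}$.

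For each $i$, let $\tilde Z_i$ be $Z_i$ or $Z_i'$ according to an independent fair coin. The new sample has the same law as the original one. Condition on all the pairs $(Z_i,Z_i')$, with $j$ indices selected, and on the coins of the unselected indices. The remaining coins give $2^j$ equally likely values of $y+\sum_i\tilde Z_i$. Any two of these are more than $\delta$ apart, as one sees by considering the last selected index at which the coins differ. So at most one of them has norm at most $\delta/2$. The first alternative thus fails with probability at most $e^{-j}+2^{-j}\le2^{1-j}$.
\end{proof}

\end{document}
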